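# A NOTE ON THE COST OF REPAIRING THE AUGMENTED HESSIAN WHEN THE REDUCED HESSIAN IS SEMIDEFINITE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be symmetric of order $n$, let $A$ be $m\times n$ of rank $m$, and let $Z$ be a basis for its null space, of dimension $s=n-m\ge1$. Anstreicher and Wright showed that the constraint $Z^THZ\succeq0$ cannot be replaced by $H+\rho A^TA\succeq0$ with an additional variable $\rho$. We determine how many additional variables a linear matrix inequality needs in order to express this constraint for all $H$ and $A$. If the coefficients of $H$ do not depend on $A$, the minimum over inequalities of all orders is $ms-m(m-1)/2+1$ when $m\le s$, and $s(s+1)/2+1$ when $m\ge s$. It is $ms+1$ if strict feasibility is also required. If the coefficients of $H$ may be affine in $A$, one variable suffices, in an augmented Hessian of order $n+mn^2$. Some such enlargement is unavoidable: when $n=2m$ and the coefficients of $H$ are polynomials in $A$ of bounded degree, an inequality of order $N$ with $k$ additional variables has $(k+1)N^2=\Omega(n^4)$. This bound is attained up to a constant factor.

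**Key words.** augmented Hessian, reduced Hessian, Finsler's lemma, linear matrix inequality, lower bounds

**AMS subject classifications.** 90C22, 15A63, 14P10

## 1. Introduction

A quadratic form that is positive definite on a subspace can be made positive definite everywhere by penalizing the equations of the subspace. For semidefinite forms an extra condition is needed. Part (a) of the following theorem is due to Finsler [6], and part (b) to Anstreicher and Wright [1, Lemma 4.1 and Theorem 4.2].

**THEOREM 1.1.** *Suppose that $H$ is symmetric of order $n$, that $A$ is $m\times n$ of rank $m<n$, and that the columns of $Z$ are a basis for the null space of $A$.*

(a) *$H+\rho A^TA\succ0$ for some $\rho$ if and only if $Z^THZ\succ0$.*

(b) *$H+\rho A^TA\succeq0$ for some $\rho$ if and only if $Z^THZ\succeq0$ and $HZu=0$ whenever $Z^THZu=0$.*

As is pointed out in [1], it follows that $H+\rho A^TA\succeq0$ is not a valid substitute for $Z^THZ\succeq0$ in a semidefinite program. This rules out one formula. It leaves open whether some other formula, with a few more variables or a larger matrix, is valid. We answer that question for the following class.

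**DEFINITION 1.2.** Fix $1\le m<n$. A *reformulation* of *order* $N$ with $k$ *additional variables* is a symmetric $N\times N$ matrix

$$L_A(H,y)=M_A(H)+B_0(A)+\sum_{j=1}^k y_jB_j(A),$$

with $M_A$ linear, such that for every $m\times n$ matrix $A$ of rank $m$ and every symmetric $H$,

$$Z^THZ\succeq0\iff L_A(H,y)\succeq0\ \text{ for some }y\in\mathbb R^k.\tag{1.1}$$

It has *degree* $d$ if the coefficients of $M_A$ are polynomials of degree at most $d$ in the entries of $A$. It is *strictly feasible* if for each $A$ there is a pair $(H,y)$ with $L_A(H,y)\succ0$.

The matrices $B_j(A)$ may be arbitrary functions of $A$. Systems of inequalities and linear equations are covered by taking $L_A$ block diagonal. Only the way in which $H$ enters is restricted. Some restriction is necessary, since otherwise one could use $Z^THZ$ itself. In degree zero, as in the augmented Hessian, $H$ is never multiplied by anything that depends on $A$.

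Write $s=n-m$ and

$$\kappa=\begin{cases}ms-m(m-1)/2&\text{if }m\le s,\\ s(s+1)/2&\text{if }m\ge s.\end{cases}$$

Our main result, Theorem 4.3, gives the least possible $k$ in every degree, with no limit on the order. It is $\kappa+1$ for $d=0$, one for $1\le d<2m$, and zero for $d\ge2m$. For strictly feasible reformulations of degree zero it is $ms+1$.

Theorem 5.1 shows that the variables saved in positive degree are paid for in order: every reformulation of degree $d\ge1$ satisfies

$$(\sqrt k+1)\,N\ \ge\ \min\Big\{\frac{m^2}{16(d+1)^2},\ \frac{s^2}{3}\Big\}.$$

For $n=2m$ and fixed $d$, a reformulation of order $O(n)$ therefore needs $\Omega(n^2)$ variables, and one with $O(1)$ variables needs order $\Omega(n^2)$. In the definite case, by contrast, Theorem 1.1(a) has degree zero, order $n$, and one variable.

## 2. Related work and applications

The usual repair is a matrix multiplier. One has $Z^THZ\succeq0$ if and only if

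$$H+A^TW+W^TA\succeq0\quad\text{for some }W\in\mathbb R^{m\times n}.\tag{2.1}$$

This and more general nonstrict statements are treated by Meijer et al. [12, 13]. Inequalities like (2.1) are used in robust control because they separate the Lyapunov matrix, contained in $H$, from the system data, contained in $A$ [4, 5]. Degree zero is a formal version of that separation. The dependence of multipliers on parameters is studied in [10]. Ramana's exact dual for semidefinite programming [17] also repairs a failure of closedness by adding matrix variables; see [16].

Lower bounds for semidefinite representations of a single convex set are given, for example, in [2, 8]. For a single $A$, however, our constraint has a representation of order $s$ without additional variables. The obstruction studied here comes from serving all $A$ at once. We are not aware of earlier lower bounds on the number of variables in Finsler-type reformulations of unrestricted order.

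Several ingredients are borrowed. Our one-variable construction is built on Fletcher's least-squares multiplier function [7], and the use of a semidefinite block to impose a range condition comes from [16, 17]. The certificates of section 4.1 are the dual factors of [8], and we reduce their rank by the argument of [15]. Freezing a few quantities and examining the variety on which they are constant, as in section 5, is a familiar device in algebraic complexity; see, for instance, [11].

## 3. Notation and background

Matrices are real unless stated otherwise. We write $\langle X,Y\rangle$ for the trace inner product, $\|\cdot\|$ for the spectral norm, and $M_A^*$ for the adjoint of $M_A$. Singular values are listed in *increasing* order, $\sigma_1\le\sigma_2\le\cdots$. The null space of $A$ is $\mathcal N(A)$, and its basis $Z$ is always orthonormal.

Put $t(j)=j(j+1)/2$ and $v_0=\max(s-m,0)$. Then

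$$\kappa=t(s)-t(v_0),\qquad \kappa\le mv_0+t(m),\qquad \kappa\le ms.\tag{3.1}$$

For a subspace $V\subseteq\mathbb R^n$, let $\mathcal S(V)$ be the space of symmetric matrices with range in $V$. Its dimension is $t(\dim V)$. Define

$$C_A=\{H:Z^THZ\succeq0\},\qquad \Lambda_A=\{H:Z^THZ=0\}.$$

The cone $C_A$ has nonempty interior, and its dual cone consists of the positive semidefinite members of $\mathcal S(\mathcal N(A))$. The space $\Lambda_A$ is the orthogonal complement of $\mathcal S(\mathcal N(A))$ and has dimension $ms+t(m)$.

The proofs use four standard facts.

**Result 1** [19]. Let $\varphi$ and $L$ be affine maps on an affine space, with real and symmetric matrix values respectively. Suppose that $L(u)\succ0$ for some $u$ and that $\min\{\varphi(u):L(u)\succeq0\}=0$. Then there is $Y\succeq0$ with $\varphi(u)=\langle L(u),Y\rangle$ for all $u$.

**Result 2** [3, 18].

(i) A set defined by a first-order formula over the reals is semialgebraic. If it has empty interior, it is nowhere dense.

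(ii) A semialgebraic family of nonempty sets has a semialgebraic selection.

(iii) A semialgebraic map on a nonempty open set is differentiable on a nonempty open subset.

(iv) A semialgebraic map from a set of dimension $a$ into a set of dimension at most $p$ has a nonempty fiber of dimension at least $a-p$.

(v) A complex algebraic set containing a real semialgebraic set of dimension $a$ has complex dimension at least $a$.

**Result 3** [14]. If $j$ polynomial equations are imposed on an irreducible complex affine algebraic set of dimension $a$, every component of the solution set has dimension at least $a-j$. An irreducible complex affine algebraic set of positive dimension is path connected and unbounded.

**Result 4** [9]. For $1\le\nu\le l$, the complex $l\times l$ matrices of nullity at least $\nu$ form an algebraic cone of codimension $\nu^2$. Hence some linear subspace of dimension $\nu^2$ meets this cone only at zero.

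## 4. The number of additional variables

We start with three reformulations, which will turn out to use the least possible number of variables in their classes.

*A smaller multiplier.* With $W\in\mathbb R^{m\times s}$ and $\rho$ as variables, consider

$$H+A^TWZ^T+ZW^TA+\rho A^TA\succeq0.\tag{4.1}$$

This inequality implies $Z^THZ\succeq0$. Conversely, take $W=-(AA^T)^{-1}AHZ$. The sum $\widetilde H$ of the first three terms then satisfies $\widetilde HZ=Z(Z^THZ)$, so Theorem 1.1(b) supplies $\rho$ whenever $Z^THZ\succeq0$. Thus (4.1) is a strictly feasible reformulation of degree zero and order $n$, with $ms+1$ variables.

*Giving up strict feasibility.* Let $J$ consist of the first $s$ columns of the identity of order $n$. Its range meets $\mathcal N(A)$ in dimension at least $v_0$. Hence we can choose $Z$ and an orthogonal $s\times s$ matrix $O$ so that $Z$ and $JO$ have the same first $v_0$ columns. The matrix

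$$\ell_A(H)=Z^THZ-O^TJ^THJO$$

then has a zero leading block of order $v_0$. Let $P$ be a symmetric matrix variable of order $s$ with this zero block, so that it has $\kappa$ free entries. Let the vector $h$ list the entries of $H$ and $P$, and let $\Pi$ be the orthogonal projector onto the space of those $h$ for which $P=\ell_A(H)$. Consider

$$\begin{pmatrix}\rho&h^T\\ h&\rho\,\Pi\end{pmatrix}\succeq0,\qquad J^THJ+OPO^T\succeq0.\tag{4.2}$$

The first inequality holds for some $\rho$ exactly when $h$ is in the range of $\Pi$, that is, when $P=\ell_A(H)$. The second matrix then equals $OZ^THZO^T$. So (4.2) is a reformulation of degree zero with $\kappa+1$ variables.

*A lifted augmented Hessian.* Let $a_1,\dots,a_n$ be the columns of $A$. Extend $x\in\mathbb R^n$ to $\hat x=(x,(w_{ij}))$, where $w_{ij}\in\mathbb R^m$ for $1\le i,j\le n$. Define a symmetric matrix $\widehat H$ and a matrix $\widehat A$ of full row rank by

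$$\hat x^T\widehat H\hat x=x^THx-2(Ax)^T\sum_{i,j}H_{ij}w_{ij},\qquad \widehat A\hat x=\big(Ax,\ (AA^Tw_{ij}-x_ja_i)_{i,j}\big).$$

The null vectors of $\widehat A$ are given by $x=Zu$ and $w_{ij}=x_j(AA^T)^{-1}a_i$. For such a vector, $\sum H_{ij}w_{ij}=(AA^T)^{-1}AHx$, and therefore

$$\widehat H\hat x=(ZZ^THZu,\ 0).$$

In the coordinates $u$, the reduced Hessian of the lifted pair is thus $Z^THZ$, and the kernel condition of Theorem 1.1(b) always holds. Consequently

$$Z^THZ\succeq0\iff\widehat H+\rho\widehat A^T\widehat A\succeq0\ \text{ for some }\rho.\tag{4.3}$$

This reformulation has degree one, order $n+mn^2$, and one variable. All of its coefficients are polynomials in $A$.

### 4.1. Preliminaries

Consider now an arbitrary reformulation of degree $d$. With the polynomial map $A\mapsto M_A$ fixed, the set of tuples $(A,B_0,\dots,B_k)$ for which (1.1) holds for all $H$ is semialgebraic. The same is true if strict feasibility is added. By Result 2(ii), *we may and do assume that the $B_j$ are semialgebraic functions of $A$.*

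Fix $A$, and drop it from the notation where convenient. Let $F=\{(H,y):L(H,y)\succeq0\}$, a convex set whose projection is $C_A$. We call $Y\succeq0$ a *certificate* for $X$ if

$$\langle L(H,y),Y\rangle=\langle H,X\rangle\quad\text{for all }(H,y)\in F.\tag{4.4}$$

Since $C_A$ has interior points, (4.4) determines the symmetric matrix $X$, and $X$ lies in the dual cone of $C_A$. The certificates form a convex cone, so their differences form a linear space $\mathcal Y$. Equation (4.4) defines a linear map $\pi:\mathcal Y\to\mathcal S(\mathcal N(A))$, with $\pi(Y)=X$.

We also need the linear space of symmetric matrices

$$\mathcal T=\{T:\ \langle L(H,y),T\rangle=0\ \text{ for all }(H,y)\in F\text{ with }H\in\Lambda_A\}$$

and the linear maps

$$\alpha(T)=AM_A^*(T)\in\mathbb R^{m\times n},\qquad \beta(T)=\big(\langle B_j,T\rangle\big)_{j=1}^k\in\mathbb R^k.$$

**LEMMA 4.1.**

(a) *Every positive semidefinite $X\in\mathcal S(\mathcal N(A))$ has a certificate. In particular, $\pi$ is onto.*

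(b) *If $Y\in\mathcal Y$ and $\beta(Y)=0$, then $\pi(Y)=M_A^*(Y)$.*

(c) *$\mathcal Y\subseteq\mathcal T$. If $T\in\mathcal T$ and $\beta(T)=0$, then $\alpha(T)=0$. Thus $\alpha$ factors through $\beta$ on $\mathcal T$.*

*Proof.* Let $R$ be the range of $L$ at a relative interior point of $F$. The range of $L$ is contained in $R$ at every point of $F$, and hence at every point of its affine hull. On that affine hull, the compression of $L$ to $R$ is positive definite somewhere. The minimum of $\langle H,X\rangle$ on $F$ is zero, so Result 1 gives (a).

If $\beta(Y)=0$, then (4.4) reads $\langle H,M_A^*(Y)\rangle+\langle B_0,Y\rangle=\langle H,\pi(Y)\rangle$ for all $H\in C_A$. This gives (b).

The right side of (4.4) vanishes for $H\in\Lambda_A$, so $\mathcal Y\subseteq\mathcal T$. If $T\in\mathcal T$ and $\beta(T)=0$, then $\langle H,M_A^*(T)\rangle+\langle B_0,T\rangle=0$ for all $H\in\Lambda_A$. Hence $M_A^*(T)\in\mathcal S(\mathcal N(A))$, and $\alpha(T)=0$. ∎

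The next lemma is where different matrices $A$ are compared. We write $\partial_\Delta$ for the derivative with respect to $A$ in the direction $\Delta\in\mathbb R^{m\times n}$.

**LEMMA 4.2.** *Let $\Psi(A,Y)$ be a matrix-valued polynomial that is linear in $Y$. There is an open dense semialgebraic set of matrices $A$ of rank $m$ with the following property. If $Y\in\mathcal Y_A$ and $\Psi(A,Y)=0$, then for every $\Delta$ there is $T\in\mathcal T_A$ such that*

$$\partial_\Delta\Psi(A,Y)=\Psi(A,T).$$

*Proof.* The set of $A$ at which the property fails is semialgebraic, so it suffices to show that it contains no ball. Suppose that it does. On this ball, select semialgebraically a direction $\Delta(A)$ and certificates $Y_+(A)$, $Y_-(A)$ such that the property fails for $\Delta(A)$ and $Y(A)=Y_+(A)-Y_-(A)$. After shrinking the ball we may assume that $Y_\pm$ are differentiable.

Fix $A$ in the ball, and let $(H,y)\in F_A$ with $H\in\Lambda_A$. The two functions

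$$A'\mapsto\langle L_A(H,y),Y_\pm(A')\rangle$$

are nonnegative and vanish at $A'=A$, so their derivatives vanish there. Hence $T=-\partial_\Delta Y(A)$ belongs to $\mathcal T_A$ for every $\Delta$. Differentiating the identity $\Psi(A',Y(A'))=0$ in the direction $\Delta(A)$ shows that this $T$ has the required property, a contradiction. ∎

### 4.2. The main theorem

**THEOREM 4.3.** *Let $1\le m<n$ and $s=n-m$. The least number of additional variables in a reformulation, of any order, is*

(a) *$\kappa+1$ among reformulations of degree zero;*

(b) *$ms+1$ among strictly feasible reformulations of degree zero;*

(c) *one among reformulations of degree $d$ if $1\le d<2m$, and zero if $d\ge2m$.*

*Proof.* The values in (a) and (b) are attained by (4.2) and (4.1). For the lower bounds, let $M_A=M$ be independent of $A$. The map $M$ is injective. Indeed, if $M(H)=0$, then $\pm H\in C_A$ for every $A$, so $x^THx$ vanishes on every subspace of dimension $s$, and $H=0$.

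Fix an $A$ at which the conclusion of Lemma 4.2 holds for both

$$\Psi_1=AM^*(Y)\qquad\text{and}\qquad\Psi_2=AM^*(Y)A^T,$$

and put $k'=\dim\beta(\mathcal T)\le k$.

*Step 1: the case $k'=k$.* For $(H,y)\in F$ with $H\in\Lambda_A$ we have

$$y^T\beta(T)=-\langle M(H)+B_0,T\rangle\quad\text{for all }T\in\mathcal T.$$

If $k'=k$, these equations determine $y$ as an affine function $y(H)$. The affine map $H\mapsto L(H,y(H))$ is positive semidefinite on the whole linear space $\Lambda_A$, so it is constant. Hence $M(\Lambda_A)$ lies in the span of $B_1,\dots,B_k$, and

$$k\ge\dim\Lambda_A\ge ms+1\ge\kappa+1.$$

We may therefore assume that $k\ge k'+1$. It remains to prove that $k'\ge\kappa$, and that $k'\ge ms$ under strict feasibility.

*Step 2: differentiating $\Psi_1$.* Let $V\subseteq\mathcal N(A)$ be the sum of the ranges of the matrices $\pi(Y)$ with $Y\in\mathcal Y$ and $\beta(Y)=0$. Let $v=\dim V$. Since $\pi$ is onto and maps $\mathcal Y\cap\ker\beta$ into $\mathcal S(V)$,

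$$\dim\beta(\mathcal Y)\ge t(s)-t(v).\tag{4.5}$$

For $Y\in\mathcal Y\cap\ker\beta$, Lemma 4.1(b) gives $\Psi_1(A,Y)=A\pi(Y)=0$. By Lemma 4.2, $\Delta\pi(Y)\in\alpha(\mathcal T)$ for every $\Delta$. These products span the space $\mathcal R$ of all $m\times n$ matrices whose rows lie in $V$. Therefore

$$\mathcal R\subseteq\alpha(\mathcal T),\qquad mv=\dim\mathcal R\le\dim\alpha(\mathcal T)\le k',\tag{4.6}$$

where the last inequality is Lemma 4.1(c).

If the reformulation is strictly feasible, $F$ has interior points. Then (4.4) holds for all $(H,y)$, so $\beta(\mathcal Y)=0$. Now (4.5) gives $v=s$, and (4.6) gives $k'\ge ms$. This proves (b).

*Step 3: differentiating $\Psi_2$.* Let $U\subseteq\mathbb R^m$ be the sum of the column spaces of the matrices in $\mathcal R\cap\alpha(\mathcal Y)$, and put $j=m-\dim U$. Then $\mathcal R\cap\alpha(\mathcal Y)$ has dimension at most $(m-j)v$. By (4.6), the quotient $\alpha(\mathcal T)/\alpha(\mathcal Y)$ has dimension at least $jv$. By Lemma 4.1(c), it is a linear image of $\beta(\mathcal T)/\beta(\mathcal Y)$. Together with (4.5), this yields

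$$k'\ge t(s)-t(v)+jv.\tag{4.7}$$

Next let $Q=\alpha(Y)\in\mathcal R$ with $Y\in\mathcal Y$. The rows of $Q$ lie in $\mathcal N(A)$, so $\Psi_2(A,Y)=QA^T=0$. Lemma 4.2 gives

$$\Delta Q^T+Q\Delta^T\in\alpha(\mathcal T)A^T\quad\text{for every }\Delta.$$

Taking $\Delta$ of rank one and summing over $Q$, we find that $\alpha(\mathcal T)A^T$ contains $\xi u^T+u\xi^T$ for all $\xi\in\mathbb R^m$ and $u\in U$. These matrices span a space of dimension $t(m)-t(j)$. Right multiplication by $A^T$ annihilates the subspace $\mathcal R$ of $\alpha(\mathcal T)$, and so

$$k'\ge\dim\alpha(\mathcal T)\ge mv+t(m)-t(j).\tag{4.8}$$

*Step 4: combining the bounds.* If $v-v_0\le j$, then $t(v)-t(v_0)\le jv$, and (4.7) gives $k'\ge t(s)-t(v_0)=\kappa$. If $v-v_0>j$, then $t(j)\le mj\le m(v-v_0)$, and (4.8) gives $k'\ge mv_0+t(m)$, which is at least $\kappa$ by (3.1). This proves (a).

*Step 5: positive degree.* By (4.3), one variable suffices for $d\ge1$. For each choice of $m+1$ columns of $A$, Cramer's rule gives a null vector whose entries are zeros and signed minors of order $m$. These vectors span $\mathcal N(A)$. If they are the columns of $\widetilde Z$, then $\widetilde Z^TH\widetilde Z\succeq0$ is a reformulation of degree $2m$ with $k=0$.

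Conversely, let $k=0$. Since $M_A(H)+B_0\succeq0$ on the linear space $\Lambda_A$, the map $M_A$ vanishes there. Some entry of $M_A(H)$ is not identically zero. It has the form $\langle K(A),H\rangle$, where $K$ is a nonzero symmetric polynomial matrix with $AK(A)=0$ identically.

Split $K$ into parts that are homogeneous in each row of $A$. Each part satisfies the same identity, so we may assume that $K$ is a single nonzero part. Regard it as a function $K(a)$ of one row $a^T$, with the other rows fixed, so that $a^TK(a)=0$. If its degree in $a$ is zero, then $K=0$. If the degree is one, the trilinear form $b^TK(a)c$ is symmetric in $(b,c)$ and antisymmetric in $(a,b)$, which again forces $K=0$. So $K$ has degree at least two in each of the $m$ rows, and $d\ge2m$. ∎

### 4.3. Special cases and an example

For a single constraint, $m=1$, parts (a) and (b) coincide. The one penalty parameter must then be replaced by exactly $n$ variables in degree zero, however large a matrix is allowed. For $m\le n/2$ we have $\kappa\ge ms/2\ge mn/4$. Thus the $mn$ variables of (2.1) are within a factor of four of the minimum in degree zero, and within a factor of two under strict feasibility.

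The proof of (b) uses only that the semidefinite cone is closed, convex, pointed, semialgebraic, and has interior points. With certificates taken in the dual cone, it gives the same lower bound for every such cone, including the copositive cone.

To illustrate (4.3), take the counterexample $H=\operatorname{diag}(1,-1)$, $A=(1\ \ 1)$ of [1], whose augmented Hessian is indefinite for every $\rho$. Three of the components of $\widehat A\hat x$ are

$$c_0=x_1+x_2,\qquad c_1=2w_{11}-x_1,\qquad c_2=2w_{22}-x_2,$$

and $\hat x^T\widehat H\hat x=c_0(c_2-c_1)$. The lifted augmented Hessian is therefore positive semidefinite for $\rho\ge1/\sqrt2$.

## 5. Relationship between the order and the number of variables

In (4.3), a single variable was obtained by greatly enlarging the matrix. We now show that in bounded degree the order and the number of variables cannot both be small.

**THEOREM 5.1.** *Let $d\ge1$. Every reformulation of degree $d$ and order $N$ with $k$ additional variables satisfies*

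$$(\sqrt k+1)\,N\ \ge\ \min\Big\{\frac{m^2}{16(d+1)^2},\ \frac{s^2}{3}\Big\}.$$

The idea is that a small reformulation must use the same element of $\mathcal Y$ for a large family of matrices $A$. Lemma 4.2 then prevents the members of the family from having many very small singular values, and this is impossible if the family is too large.

### 5.1. Two lemmas

The first lemma finds an element of $\mathcal Y$ that is described by few parameters.

**LEMMA 5.2.** *Fix a reformulation and a matrix $A$ of rank $m$.*

(a) *$N\ge s$.*

(b) *Let $r$ be a positive integer with $r^2>k$, and let $V\subseteq\mathcal N(A)$ have dimension $3r$. There is $Y\in\mathcal Y$ of rank at most $8r$ such that $M_A^*(Y)$ lies in $\mathcal S(V)$ and has rank at least $r$.*

*Proof.* Let $z_1,\dots,z_s$ be the columns of $Z$. Choose a certificate $Y_i$ for $z_iz_i^T$ and a positive semidefinite value $L_i=L(z_iz_i^T,y^{(i)})$. By (4.4), $\langle L_j,Y_i\rangle=\delta_{ij}$. Hence the range of $Y_i$ contains a vector $u_i$ with $L_iu_i\ne0$ and $L_ju_i=0$ for $j\ne i$. These $s$ vectors are linearly independent, which proves (a).

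For (b), let $\mathcal Y'$ be the space of differences of certificates for positive semidefinite members of $\mathcal S(V)$. By Lemma 4.1(a), $E=\pi(\mathcal Y'\cap\ker\beta)$ has codimension at most $k$ in $\mathcal S(V)$. Let $X\in E$ have the largest rank, say $q$. Every $X'\in E$ satisfies $u^TX'u=0$ for all $u\in V\cap\mathcal N(X)$, since otherwise $X+\epsilon X'$ would have larger rank for small $\epsilon\neq0$. Thus $t(3r-q)\le k<r^2$, which implies $q\ge r$.

Write $X=X_+-X_-$, where $X_\pm\in\mathcal S(V)$ have certificates $Y_\pm$ with $\beta(Y_+)=\beta(Y_-)$. Among the certificates for $X_+$ with this value of $\beta$, choose $Y_+$ of least rank $\nu$.

Let $D$ be symmetric, with range in that of $Y_+$ and with $\beta(D)=0$. For small $\epsilon>0$ we have $Y_+\pm\epsilon D\succeq0$, and hence

$$\langle H,X_+\rangle\pm\epsilon\big(\langle H,M_A^*(D)\rangle+\langle B_0,D\rangle\big)\ge0\quad\text{for all }H\in C_A.$$

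Taking $H=0$ gives $\langle B_0,D\rangle=0$. It follows that $X_+\pm\epsilon M_A^*(D)\succeq0$, so $M_A^*(D)\in\mathcal S(V)$.

If $t(\nu)>k+t(3r)$, some nonzero $D$ of this kind also has $M_A^*(D)=0$. Then $\langle L,D\rangle$ vanishes identically, and adding a suitable multiple of $D$ to $Y_+$ lowers its rank, a contradiction. Hence $t(\nu)\le k+t(3r)<7r^2$, and $\nu<4r$.

Choose $Y_-$ in the same way. Then $Y=Y_+-Y_-$ has rank at most $8r$, and $M_A^*(Y)=X$ by Lemma 4.1(b). ∎

The second lemma does not involve reformulations. Recall that $\sigma_r$ is the $r$th smallest singular value.

**LEMMA 5.3.** *Let $p\ge0$, $d\ge1$, and $1\le r\le m$ be integers. Let $\mathcal W\subseteq\mathbb C^{m\times m}$ be a nonempty algebraic set of dimension at least $m^2-p$. Suppose that for some $c>0$,*

$$\sigma_r(G)\ge c\,(1+\|G\|)^{1-d}\quad\text{for all }G\in\mathcal W.\tag{5.1}$$

*Then $m\le(d+1)\big(\sqrt{p+1}+r-1\big)$.*

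*Proof.* We may assume that $\mathcal W$ is irreducible. Let $\nu$ be the least positive integer with $\nu^2\ge p+2$, so that $\nu-1\le\sqrt{p+1}$. If the conclusion fails, then

$$m>(d+1)(\nu-1+i)\quad\text{for }0\le i<r.\tag{5.2}$$

Consider the following assertion.

$(\mathrm P_i)$ There is a constant $C$ such that, for every sufficiently large $\tau$, the set $\mathcal W$ contains a matrix $O_1\operatorname{diag}(D,E)\,O_2$, with $O_1,O_2$ unitary, $D$ of order $i$, and $E$ of order $m-i$, for which

$$\|D\|\le\tau^{-d},\qquad\sigma_1(E)\ge\tau^{-d},\qquad\|E\|\le C\tau,\qquad|\det E|\le C\tau^{di}.$$

Conditions on an empty block are omitted. Any fixed member of $\mathcal W$ has nullity $i_0<r$ by (5.1), and its singular value decomposition establishes $(\mathrm P_{i_0})$. On the other hand, $(\mathrm P_r)$ gives matrices with $\sigma_r\le\tau^{-d}$ and norm $O(\tau)$, which contradicts (5.1). It therefore suffices to show that $(\mathrm P_i)$ implies $(\mathrm P_{i+1})$ for $i<r$.

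By (5.2), $m-i\ge\nu$. Result 4 gives a space $\mathcal L$ of matrices of order $m-i$, of dimension $\nu^2$, whose nonzero members have nullity less than $\nu$. By compactness there is $\delta>0$ with $\sigma_\nu(Q)\ge\delta\|Q\|$ for all $Q\in\mathcal L$. Neither $\mathcal L$ nor $\delta$ depends on $\tau$.

Given the matrix in $(\mathrm P_i)$, consider all $E'$ such that

$$E'\in E+\mathcal L,\qquad\det E'=\det E,\qquad O_1\operatorname{diag}(D,E')\,O_2\in\mathcal W.$$

These conditions impose $m^2-\nu^2+1$ equations on $\mathcal W$. By Result 3, a component of the solution set through $E$ has dimension at least $\nu^2-p-1\ge1$, and so is path connected and unbounded. Follow a path in it from $E$ until $\|E'-E\|$ first reaches $(C+1)\tau/\delta$. At the endpoint,

$$\sigma_\nu(E')\ge\sigma_\nu(E'-E)-\|E\|\ge\tau.$$

If also $\sigma_1(E')\ge\tau^{-d}$ there, then

$$|\det E'|\ge\tau^{\,m-i-(\nu-1)}\,\tau^{-d(\nu-1)}.$$

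By (5.2) the total exponent exceeds $di$. For large $\tau$ this contradicts $|\det E'|=|\det E|\le C\tau^{di}$.

Hence $\sigma_1(E')<\tau^{-d}$ at the endpoint, and by continuity $\sigma_1(E')=\tau^{-d}$ at some point of the path. At that point, use the singular value decomposition to move this singular value into the block $D$. The remaining block has singular values at least $\tau^{-d}$, norm $O(\tau)$, and determinant of modulus $\tau^d|\det E|\le C\tau^{d(i+1)}$. This is $(\mathrm P_{i+1})$. ∎

### 5.2. Proof of Theorem 5.1

Let $r=\lfloor\sqrt k\rfloor+1$, so that $r^2>k$. It suffices to prove the bound for $rN$. By Lemma 5.2(a), $N\ge s$. If $3r>s$, then $rN>s^2/3$, so we may assume that $3r\le s\le N$. If now $r>m$, then $rN>m^2$, so we may also assume that $r\le m$.

Let $\mathcal U$ be the open set given by Lemma 4.2 for $\Psi=AM_A^*(Y)$. Fix $A_0\in\mathcal U$ and a subspace $V\subseteq\mathcal N(A_0)$ of dimension $3r$. The set

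$$\mathcal G=\{G\in\mathbb R^{m\times m}:GA_0\in\mathcal U\}$$

is open, semialgebraic, and nonempty. For $G\in\mathcal G$, the matrix $GA_0$ has the same null space as $A_0$.

For each $G\in\mathcal G$, select semialgebraically a matrix $Y$ as in Lemma 5.2(b) for $A=GA_0$, and put $X=M_A^*(Y)$. The pairs $(Y,X)$ lie in a semialgebraic set of dimension at most

$$8rN+t(3r)\le 8rN+6r^2\le10rN=:p.$$

By Result 2(iv), one pair $(Y,X)$ is selected on a nonempty set $\mathcal G_0\subseteq\mathcal G$ of dimension at least $m^2-p$. Fix this pair.

Let $K(A)=M_A^*(Y)$, a polynomial matrix of degree at most $d$. For any complex $m\times m$ matrix $G$, define a linear map on $\mathbb C^{m\times n}$ by

$$\Gamma_G(\Delta)=\Delta X+GA_0\,(\partial_\Delta K)(GA_0).$$

For $G\in\mathcal G_0$ and $A=GA_0$ we have $\Psi(A,Y)=AX=0$, and $\Gamma_G(\Delta)=\partial_\Delta\Psi(A,Y)$ for real $\Delta$. By Lemma 4.2 these values lie in $\alpha(\mathcal T_A)$, which has dimension at most $k$ by Lemma 4.1(c). The algebraic set

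$$\mathcal W=\{G\in\mathbb C^{m\times m}:\operatorname{rank}\Gamma_G\le k\}$$

therefore contains $\mathcal G_0$. By Result 2(v), its dimension is at least $m^2-p$.

We next verify (5.1). Given $G\in\mathcal W$, choose a complex $r\times m$ matrix $U$ with orthonormal rows such that $\|UG\|=\sigma_r(G)$, and let $U^*$ be its conjugate transpose. The complex $r\times n$ matrices $\Theta$ whose rows lie in the complex row space of $X$ form a space of dimension at least $r^2>k$. Hence $\Gamma_G(U^*\Theta)=0$ for some such $\Theta$ with $\|\Theta\|=1$. Multiplying by $U$ gives

$$\Theta X=-UG\,A_0\,(\partial_{U^*\Theta}K)(GA_0).$$

The norm of the left side is at least the smallest nonzero singular value of $X$. The norm of the right side is at most $C\sigma_r(G)(1+\|G\|)^{d-1}$, with $C$ independent of $G$. This proves (5.1).

Finally, Lemma 5.3 and the inequality $r\le\sqrt{rN/3}$ give

$$m\le(d+1)\big(\sqrt{10rN+1}+r-1\big)\le(d+1)\big(\sqrt{10}+1/\sqrt3\big)\sqrt{rN}\le4(d+1)\sqrt{rN}.\qquad∎$$

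### 5.3. Sharpness and scope

For $n=2m$, Theorem 5.1 reads

$$(\sqrt k+1)N\ge\frac{n^2}{64(d+1)^2}.$$

The number $(k+1)N^2$ of entries in $B_0,\dots,B_k$ is therefore $\Omega(n^4)$ for fixed $d$. Both (2.1) and (4.1) attain this order of growth. In the definite case the corresponding count is $2n^2$.

The theorem does not determine the least order for each $k$ separately. With one variable, $n=2m$, and fixed $d\ge1$, the least order is between $\Omega(n^2)$ and the $O(n^3)$ of (4.3), and we do not know its true growth.

All of our lower bounds concern reformulations that are exact for every $H$ and every $A$ of full rank. They do not preclude smaller ones for a particular pencil $H(x)$, nor do they apply when $Z$ is computed and $Z^THZ$ is formed explicitly.
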